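\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{The number of coalition sizes needed for a nonempty strong core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong core of an incomplete cooperative game consists of the payoff vectors that lie in the core of every extension from a given class. It is typically empty when only the singletons and the grand coalition have known values. We suppose that the values of all coalitions of certain sizes are known, and we ask how many sizes are needed to guarantee a nonempty strong core.

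For $n$ players the answer is $\Theta(\log\log n)$ for positive games, for convex games, and for every class between them. If the games are also nonnegative and each core inequality may fail by a fraction $\eps$ of the value of the grand coalition, the answer is $\Theta(\log\log\min\{n,1/\eps\})$. For superadditive games with a nonempty core, the exact problem needs every size.
\end{abstract}

\section{Introduction}
A cooperative game of $n$ players has $2^n$ values, and often only some of them are available. For this situation, \v{C}ern\'{y}~\cite{Cerny2022} introduced the \emph{strong core}, the set of payoff vectors that are stable in every game consistent with the available values and with a given class of games. He showed that it is empty, apart from degenerate cases, when only the singletons and the grand coalition are known. \v{C}ern\'{y} and Grabisch~\cite{CernyGrabisch2023} then studied it when the known coalitions are those containing a distinguished player. For convex games, one maximal chain of coalitions already yields a core element~\cite{Shapley1971}, but choosing a chain amounts to ranking the players.

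If the collection of data treats all players alike, the known coalitions are exactly those of certain sizes. Analogues of the Shapley value for such data go back to Willson~\cite{Willson1993} and Housman~\cite{Housman2001}. The two classical symmetric formulas for a core element of a convex game lie at opposite extremes. The Shapley value always belongs to the core~\cite{Shapley1971} and uses every size. The $\tau$-value uses only the sizes $1$, $n-1$ and $n$, but it is guaranteed to belong to the core only for $n\le4$~\cite{DriessenTijs1985}. Stable payoffs have also been learned from sampled coalitions~\cite{Balcan2015,Balkanski2017}, with stability required against most coalitions rather than all.

In this text, we ask how many sizes must be known for the strong core to be nonempty. We have not found this question in the literature. We show that $O(\log\log n)$ sizes, fixed in advance, suffice for all convex games, and that $\Omega(\log\log n)$ sizes are necessary even for positive games. Section~\ref{sec2} recalls complete games and Section~\ref{sec3} incomplete games. Section~\ref{sec4} contains the results and their proofs, and Section~\ref{sec5} lists open problems.

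\section{Complete cooperative games}\label{sec2}
Throughout, $N=\{1,\dots,n\}$ and $n\ge2$. A \emph{cooperative game} is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. We write $i$ for $\{i\}$, we put $x(S)\coloneqq\sum_{i\in S}x_i$ for $x\in\R^n$, and we put
\[
\partial_iw(X)\coloneqq w(X\cup i)-w(X)\qquad\text{for } i\notin X.
\]
Let $u_T(X)=1$ if $T\subseteq X$ and $u_T(X)=0$ otherwise. Every function $f\colon2^N\to\R$ has a unique expansion $f=\sum_{T\subseteq N}d_f(T)u_T$. The coefficients $d_f(T)$ are its \emph{dividends}, and $d_f(\emptyset)=f(\emptyset)$.

\begin{definition}
A game $w$ is
\begin{enumerate}
\item \emph{superadditive} if $w(S)+w(T)\le w(S\cup T)$ for all disjoint $S,T$;
\item \emph{convex} if $\partial_iw(S)\le\partial_iw(T)$ whenever $S\subseteq T\subseteq N\setminus i$;
\item \emph{positive} if all its dividends are nonnegative.
\end{enumerate}
We denote by $P^n$, $C^n$ and $C^n_+$ the classes of positive, convex and nonnegative convex games.
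\end{definition}

We have $P^n\subseteq C^n_+\subseteq C^n$, and the $k$-monotonic games, $k\ge2$, lie between $P^n$ and $C^n$. A game $w\in C^n_+$ satisfies $\partial_iw(X)\ge w(i)\ge0$.

\begin{definition}
For $\eps\ge0$, the \emph{$\eps$-core} of a game $w$ is
\[
\Core_\eps(w)\coloneqq\{x\in\R^n\mid x(N)=w(N)\text{ and }x(S)\ge w(S)-\eps\,w(N)\text{ for all }S\subseteq N\}.
\]
The \emph{core} is $\Core(w)\coloneqq\Core_0(w)$.
\end{definition}

We use $\eps>0$ only for nonnegative games. The $\eps$-core is compact. The core of a convex game is nonempty~\cite{Shapley1971}. The core of a superadditive game may be empty, so we consider the class $S^n_*$ of nonnegative superadditive games with a nonempty core.

\section{Incomplete cooperative games}\label{sec3}
We follow the terminology of~\cite{Cerny2022}. For descriptions of sets of extensions, see~\cite{Masuya2016,Bok2020}.

\begin{definition}
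An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and $N$, and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. For a class $C$ of games, a \emph{$C$-extension} is a game $w\in C$ that agrees with $v$ on $\K$. The set of $C$-extensions is $C(v)$, and the incomplete game is \emph{$C$-extendable} if $C(v)\ne\emptyset$. Its \emph{strong $\eps$-core} is then
\[
\cap\Core_\eps(C)(v)\coloneqq\bigcap_{w\in C(v)}\Core_\eps(w).
\]
For $\eps=0$, this is the \emph{strong core}.
\end{definition}

The word \emph{strong} always refers to this intersection.

\subsection{Sets of known sizes}
A \emph{size set} is a set $L\subseteq\{0,\dots,n\}$ containing $0$ and $n$. It determines the family
\[
\K_L\coloneqq\{S\subseteq N\mid |S|\in L\}.
\]
These are exactly the families $\K$ that are invariant under all permutations of the players. Minimal incomplete games correspond to $L=\{0,1,n\}$.

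A \emph{gap} of $L$ is a pair $(a,b)$ of consecutive elements of $L$ with $b\ge a+2$. A size $l\in L$ is \emph{isolated} if $0<l<n$ and neither $l-1$ nor $l+1$ belongs to $L$.

\section{Nonemptiness of the strong core}\label{sec4}
The sizes have to be chosen before any value is seen. This leads to the following definition.

\begin{definition}
A size set $L$ is \emph{$\eps$-sufficient} for a class $C$ if $\cap\Core_\eps(C)(v)\ne\emptyset$ for every $C$-extendable $(N,\K_L,v)$. For $\eps=0$ we say \emph{sufficient}. The least cardinality of an $\eps$-sufficient size set is denoted by $\kappa_\eps(C)$.
\end{definition}

A size set that is $\eps$-sufficient for a class is also $\eps$-sufficient for its subclasses. If $L$ is sufficient for $C$, the point of least Euclidean norm in the strong core defines a rule that treats players symmetrically, reads only the values on $\K_L$, and selects a core element of every game in $C$.

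We write $\Lambda(x)\coloneqq\log_2\log_2x$. All constants hidden in $O(1)$ are absolute.

\begin{theorem}\label{thm:main}
Let $0\le\eps\le\frac12$ and $M\coloneqq\min\{n,1/\eps\}$, with $M=n$ for $\eps=0$.
\begin{enumerate}
\item If $P^n\subseteq C\subseteq C^n_+$, then
\[
\tfrac14\Lambda(M)-1\le\kappa_\eps(C)\le4\Lambda(M)+O(1).
\]
For $\eps=0$, the same holds whenever $P^n\subseteq C\subseteq C^n$.
\item If $C$ is $C^n_+$ or $C^n$, then $\kappa_0(C)\ge2\Lambda(n)-O(1)$. The least cardinality of a size set that is sufficient for $C$ and has no isolated sizes is $4\Lambda(n)+O(1)$.
\item We have $\kappa_0(S^n_*)=n+1$ and $\kappa_\eps(S^n_*)\ge M/6$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The number of known sizes needed}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Class & Strong core & Strong $\eps$-core\\
\hline
$S^n_*$ & $n+1$ & at least $M/6$\\
\hline
$C^n_+$ & $\Theta(\log\log n)$ & $\Theta(\log\log M)$\\
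\hline
$P^n$ & $\Theta(\log\log n)$ & $\Theta(\log\log M)$\\
\hline
\end{tabular}
\end{table}

The upper bound uses pairs of adjacent sizes near $n/2,\ n/4,\ n/16,\ n/256,\dots$, together with the complementary sizes.

No linear rule attains this bound for $\eps=0$ and large $n$, by the argument of Shapley~\cite{Shapley1953}. Suppose that a linear rule reads only $\K_L$ and selects a core element of every positive game. Its average over all relabellings of the players has the same properties, and it divides the value of each $u_T$, $T\neq\emptyset$, equally among the members of $T$. The average is therefore the Shapley value, which depends on every nonempty coalition. Hence $L=\{0,\dots,n\}$.

The rest of this section proves Theorem~\ref{thm:main}. It is the combination of Theorems~\ref{thm:upper}, \ref{thm:convex-lower}, \ref{thm:positive-lower} and~\ref{thm:superadditive}.

\subsection{Upper bounds for convex extensions}
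We first reduce the problem to $n$ coalitions, each with its own extension.

\begin{lemma}\label{lem:helly}
Let $(N,\K,v)$ be $C$-extendable. Suppose that for all coalitions $S_1,\dots,S_n$ and all $w_1,\dots,w_n\in C(v)$ there is $x\in\R^n$ with $x(N)=v(N)$ and $x(S_j)\ge w_j(S_j)-\eps\,v(N)$ for every $j$. Then $\cap\Core_\eps(C)(v)\ne\emptyset$.
\end{lemma}
\begin{proof}
Each pair $(S,w)$ defines a closed convex subset of the hyperplane $x(N)=v(N)$, which has dimension $n-1$. Any $n$ of these sets intersect, so by Helly's theorem any finitely many do. The finitely many sets belonging to one fixed extension intersect in its $\eps$-core, which is compact. Thus all the sets intersect.
\end{proof}

The next lemma combines $n$ payoff vectors, each acceptable to one coalition, into a single vector.

\begin{lemma}\label{lem:sweep}
Let $S_1,\dots,S_n\subseteq N$, let $c,\gamma\in\R$ and let $p\in\{0,\dots,n\}$. Let $m^1,\dots,m^n\in\R^n$ have all entries at least $\gamma$ and satisfy $m^j(N)\le c$. Suppose that
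\begin{equation}\label{eq:compatible}
m^j_i\le m^k_i\qquad\text{whenever } j\le p,\quad j<k,\quad i\in S_j\setminus S_k.
\end{equation}
Then there is $x\in\R^n$ with $x(N)=c$ such that
\[
x(S_k)\ge
\begin{cases}
m^k(S_k)&\text{if }k\le p,\\
m^k(S_k)-(c-n\gamma)\,|N\setminus S_k|/n&\text{if }k>p.
\end{cases}
\]
\end{lemma}
\begin{proof}
Let $y^0\coloneqq(\gamma,\dots,\gamma)$, so that $y^0(N)=n\gamma\le c$. For $j=1,\dots,p$, put $y^j_i\coloneqq\max\{y^{j-1}_i,m^j_i\}$ if $i\in S_j$, and $y^j_i\coloneqq y^{j-1}_i$ otherwise. Then $y^0\le\dots\le y^p$, and
\[
y^j\ge m^k\text{ on }S_k\text{ if }k\le j,\qquad y^j\le m^k\text{ on }N\setminus S_k\text{ if }k\ge j.
\]
For the second inequality, let $i\notin S_k$. The entry $y^j_i$ is either $\gamma$, or $m^h_i$ for some $h\le j$ with $i\in S_h$. In the latter case $h<k$, and~\eqref{eq:compatible} applies.

Suppose that $y^j(N)>c$ for some $j$, and take the least such $j$. Choose $x$ on the segment between $y^{j-1}$ and $y^j$ with $x(N)=c$. For $k<j$ we have $x(S_k)\ge y^{j-1}(S_k)\ge m^k(S_k)$. For $k\ge j$ we have
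\[
x(S_k)=c-x(N\setminus S_k)\ge c-m^k(N\setminus S_k)\ge m^k(S_k).
\]

Otherwise, obtain $x$ from $y^p$ by adding $(c-y^p(N))/n$ to each entry. This number lies between $0$ and $(c-n\gamma)/n$. The claim for $k\le p$ follows from $x\ge y^p$. For $k>p$, it follows from $x(N\setminus S_k)\le m^k(N\setminus S_k)+(c-n\gamma)|N\setminus S_k|/n$.
\end{proof}

Our vectors $m^j$ will be marginal vectors of different extensions. To verify~\eqref{eq:compatible}, we pass from one extension to another through two adjacent known sizes.

\begin{lemma}\label{lem:compare}
Let $L$ be a size set without isolated sizes, and let $w,w'\in C^n$ agree on $\K_L$. If $X\subseteq Y\subseteq N\setminus i$ and $\partial_iw(X)>\partial_iw'(Y)$, then $L$ has a gap $(a,b)$ with $a\le|X|\le|Y|<b$.
\end{lemma}
\begin{proof}
Suppose that $l,l+1\in L$ for some $l$ with $|X|\le l\le|Y|$. A set $W$ of size $l$ with $X\subseteq W\subseteq Y$ gives
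\[
\partial_iw(X)\le\partial_iw(W)=\partial_iw'(W)\le\partial_iw'(Y),
\]
a contradiction. So there is no such $l$. Any $l'\in L$ with $|X|<l'\le|Y|$ would therefore be isolated, and there is no such $l'$ either. Hence $a\le|X|\le|Y|<b$ for two consecutive elements $a,b$ of $L$. Finally $b\ne a+1$, since otherwise we could take $l=a$.
\end{proof}

Put $\eta\coloneqq\sqrt{\ln(2n)}$. We call a gap $(a,b)$ \emph{narrow} if
\[
\sqrt a+\sqrt{n-b}\ge\sqrt n+2\eta.
\]
A \emph{prefix} of an ordering of $N$ is the set of its first $q$ players, where $0\le q<n$. Given coalitions with $|S_1|\le\dots\le|S_n|$, we call an ordering \emph{regular} if
\begin{equation}\label{eq:regular}
\sqrt{|Q\cap S_j|}+\sqrt{n-|Q\cup S_k|}<\sqrt n+2\eta
\end{equation}
for all prefixes $Q$ and all $j<k$.

\begin{lemma}\label{lem:regular}
For any coalitions with $|S_1|\le\dots\le|S_n|$, a uniformly random ordering is regular with probability at least $\frac12$.
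\end{lemma}
\begin{proof}
A hypergeometric variable $\xi$ with mean $\nu>0$ satisfies the Chernoff bound (see~\cite{Hoeffding1963})
\[
\Pr[\xi\ge\rho^2\nu]\le\exp\bigl(-\nu(2\rho^2\ln\rho-\rho^2+1)\bigr),\qquad\rho\ge1.
\]
We have $2\rho^2\ln\rho-\rho^2+1\ge2(\rho-1)^2$, because the difference vanishes at $1$ and has derivative $4(\rho\ln\rho-\rho+1)\ge0$. Taking $\rho=1+\eta/\sqrt\nu$ gives
\[
\Pr\bigl[\sqrt\xi\ge\sqrt\nu+\eta\bigr]\le e^{-2\eta^2}=\frac1{4n^2}.
\]
This also holds for $\nu=0$.

Apply this to the $2n^2$ variables $|Q\cap S_j|$ and $|N\setminus(Q\cup S_j)|$. With probability at least $\frac12$, none of the exceptional events occurs. For $|Q|=q$, the left-hand side of~\eqref{eq:regular} is then smaller than
\[
\sqrt{\frac{q\,|S_j|}{n}}+\sqrt{\frac{(n-q)(n-|S_k|)}{n}}+2\eta\le\sqrt{|S_j|+n-|S_k|}+2\eta\le\sqrt n+2\eta,
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:gaps}
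Let $L$ be a size set without isolated sizes.
\begin{enumerate}
\item Let $\ell\coloneqq\lfloor n^{1/4}/2\rfloor$. Suppose that every gap $(a,b)$ is narrow, or satisfies $1\le a<b\le\ell$, or satisfies $n-\ell\le a<b\le n-1$. Then $L$ is sufficient for $C^n$.
\item Let $0<\delta<\frac12$. Suppose that every gap $(a,b)$ is narrow, or satisfies $b\le\delta n$, or satisfies $a\ge(1-\delta)n$. Then $L$ is $3\delta$-sufficient for $C^n_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
We verify the condition of Lemma~\ref{lem:helly}. Let $w_1,\dots,w_n$ be extensions of $(N,\K_L,v)$ from the class in question, and let $c\coloneqq v(N)$. Number the pairs $(S_j,w_j)$ so that $|S_1|\le\dots\le|S_n|$. For an ordering of $N$, let $Q_i$ be the set of predecessors of $i$ and define
\[
m^j_i\coloneqq
\begin{cases}
\partial_iw_j(Q_i\cap S_j)&\text{if }i\in S_j,\\
\partial_iw_j(Q_i\cup S_j)&\text{if }i\notin S_j.
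\end{cases}
\]
By telescoping, $m^j(S_j)=w_j(S_j)$ and $m^j(N)=c$.

Call a triple $(i,j,k)$ a \emph{conflict} if $j<k$, $i\in S_j\setminus S_k$ and $m^j_i>m^k_i$. By Lemma~\ref{lem:compare}, a conflict yields a gap $(a,b)$ with
\begin{equation}\label{eq:trapped}
a\le|Q_i\cap S_j|\le|Q_i\cup S_k|<b.
\end{equation}
If the ordering is regular, this gap is not narrow, by~\eqref{eq:regular}.

\emph{Part 1.} In a random ordering, a fixed set of at most $\ell$ players has two members among the first $\ell$ players with probability at most $\binom\ell2(\ell/n)^2\le1/(32n)$. The same holds for the last $\ell$ players. By Lemma~\ref{lem:regular} and a union bound, there is a regular ordering such that
\begin{itemize}
\item no $S_j$ of size at most $\ell$ has two members among the first $\ell$ players;
\item no $N\setminus S_j$ of size at most $\ell$ has two members among the last $\ell$ players.
\end{itemize}

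Suppose that this ordering has a conflict, with a gap as in~\eqref{eq:trapped}. If $1\le a<b\le\ell$, then $|S_j|\le|S_k|<\ell$ and $|Q_i\cup i|\le\ell$. The set $Q_i\cup i$ contains $i$ and another member of $S_j$, which is excluded. If $n-\ell\le a<b\le n-1$, then $|N\setminus S_k|\le|N\setminus S_j|\le\ell$ and $|N\setminus Q_i|\le\ell$. Since $|Q_i\cup S_k|\le n-2$, the set $N\setminus Q_i$ contains two members of $N\setminus S_k$, which is excluded as well.

So there are no conflicts. Lemma~\ref{lem:sweep}, with $p=n$ and $\gamma=\min_{i,j}m^j_i$, gives the required vector.

\emph{Part 2.} Now all $m^j$ are nonnegative. Take a regular ordering, and let $Z$ consist of its first $\lfloor\delta n\rfloor$ players. Obtain $\tilde m^j$ from $m^j$ by replacing the entries in $S_j\cap Z$ with $0$. Then $\tilde m^j(N)\le c$ and $\tilde m^j(S_j)=w_j(S_j)-w_j(S_j\cap Z)$. Let $p$ be the number of indices $j$ with $|S_j|\le(1-\delta)n$.

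We check~\eqref{eq:compatible} for the vectors $\tilde m^j$. Let $j\le p$, $j<k$ and $i\in S_j\setminus S_k$. If $i\in Z$, then $\tilde m^j_i=0\le\tilde m^k_i$. If $i\notin Z$, a violation would be a conflict. Its gap would satisfy $a<|S_j|\le(1-\delta)n$ and $b\ge|Q_i|+1>\delta n$. It would therefore be narrow, which is impossible.

Lemma~\ref{lem:sweep} with $\gamma=0$ now gives a vector $x$, depending on the ordering, such that $x(N)=c$ and
\begin{equation}\label{eq:loss}
x(S_j)\ge w_j(S_j)-w_j(S_j\cap Z)-\delta c\qquad\text{for all }j.
\end{equation}
Choose $z\in\Core(w_j)$. Then $z\ge0$, so $0\le w_j(S_j\cap Z)\le z(Z)$. The mean of $z(Z)$ over all orderings is at most $\delta c$. By Lemma~\ref{lem:regular}, the mean of $w_j(S_j\cap Z)$ over regular orderings is thus at most $2\delta c$. By~\eqref{eq:loss}, the mean $\bar x$ of $x$ over regular orderings satisfies $\bar x(N)=c$ and $\bar x(S_j)\ge w_j(S_j)-3\delta c$ for all $j$.
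\end{proof}

It remains to find small size sets with such gaps.

\begin{theorem}\label{thm:upper}
We have $\kappa_0(C^n)\le4\Lambda(n)+O(1)$, and $\kappa_\eps(C^n_+)\le4\Lambda(M)+O(1)$ for $0\le\eps\le\frac12$. Both bounds are achieved by size sets without isolated sizes.
\end{theorem}
\begin{proof}
For $n$ below any absolute constant we may take $L=\{0,\dots,n\}$, so let $n$ be large. For $n^{-4/5}\le\delta\le\frac14$, put $J\coloneqq\lceil\Lambda(1/\delta)\rceil$ and
\[
\alpha_j\coloneqq\max\{2^{-2^j},\delta\},\qquad l_j\coloneqq\lfloor\alpha_jn\rfloor\qquad(j=0,\dots,J).
\]
Then $\alpha_0=\frac12$, $\alpha_J=\delta$ and $\alpha_{j+1}\ge\alpha_j^2$. Let $L_\delta$ consist of $0$, $1$, all $l_j$, all $l_j+1$, and the images of these numbers under $l\mapsto n-l$. It has no isolated sizes and at most $4J+8$ elements.

Both $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ belong to $L_\delta$, so every gap has $b\le n/2$ or $a\ge n/2$. Consider a gap with $\delta n<b\le n/2$. Then $l_{j+1}<b\le l_j$ for some $j<J$. Since $l_{j+1}$ and $l_{j+1}+1$ both belong to $L_\delta$, we have $a\ge l_{j+1}+1>\alpha_{j+1}n$. It follows that $a\ge n^{1/5}$ and $b\le\alpha_jn\le\sqrt{an}$. Therefore
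\[
\sqrt n-\sqrt{n-b}=\frac{b}{\sqrt n+\sqrt{n-b}}\le\frac{2b}{3\sqrt n}\le\frac23\sqrt a\le\sqrt a-2\eta
\]
for large $n$, and the gap is narrow. By symmetry, every gap of $L_\delta$ is narrow, or satisfies $1\le a<b\le\delta n$, or satisfies $(1-\delta)n\le a<b\le n-1$.

For $\delta=n^{-4/5}$ we have $\delta n\le\lfloor n^{1/4}/2\rfloor$, and Theorem~\ref{thm:gaps}.1 gives the first bound. If $\eps\ge3n^{-4/5}$, then $M=1/\eps$, and Theorem~\ref{thm:gaps}.2 with $\delta=\eps/3$ gives the second bound. If $\eps<3n^{-4/5}$, then $M\ge\sqrt n$, and the second bound follows from the first.
\end{proof}

\subsection{Lower bounds for convex extensions}
Narrowness of the gaps is close to being necessary. The games in the next proof come from the matroid rank functions used for query lower bounds in~\cite{Goemans2009,Svitkina2011}.

\begin{lemma}\label{lem:necessary}
If $L$ is sufficient for $C^n_+$, then every gap $(a,b)$ satisfies
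\begin{equation}\label{eq:necessary}
(a+b)^2\le4an+1.
\end{equation}
In particular, $\sqrt a+\sqrt{n-b}\ge\sqrt n-1$.
\end{lemma}
\begin{proof}
Let $s\coloneqq\lfloor(a+b)/2\rfloor$ and $q\coloneqq a+b-s$, so that $a<s\le q<b$. For $|S|=s$, define
\[
w_S(X)\coloneqq|X|-\min\bigl\{q,\ |X\setminus S|+\min\{a,|X\cap S|\}\bigr\}.
\]
The subtracted function is a truncation of a nondecreasing submodular function, so it is submodular. It is also at most $|X|$. Thus $w_S\in C^n_+$.

If $|X|\le a$, then $w_S(X)=0$. If $|X|\ge b$, then $|X|\ge q$ and $|X\setminus S|+a\ge q$, so $w_S(X)=|X|-q$. Hence all the games $w_S$ agree on $\K_L$, and their cores have a common element $x$. It satisfies $x(N)=n-q$ and $x(S)\ge w_S(S)=s-a$ for every $S$ of size $s$. Averaging over $S$ gives $s(n-q)/n\ge s-a$, that is, $sq\le an$. As $4sq\ge(a+b)^2-1$, we obtain~\eqref{eq:necessary}.

Finally,~\eqref{eq:necessary} gives $a+b\le2\sqrt{an}+1$, so $(\sqrt n-\sqrt a)^2\le n-b+1$. This implies the last claim.
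\end{proof}

\begin{theorem}\label{thm:convex-lower}
If $L$ is sufficient for $C^n_+$, then $|L|\ge2\Lambda(n)-O(1)$. If in addition $L$ has no isolated sizes, then $|L|\ge4\Lambda(n)-O(1)$.
\end{theorem}
\begin{proof}
List the positive elements of $L$ in increasing order as $l_0,l_1,\dots$, and continue the list by repeating $n$. By~\eqref{eq:necessary}, no gap starts at $0$, so $l_0=1$. Moreover, $l_{j+1}\le2\sqrt{l_jn}$. This follows from~\eqref{eq:necessary} for a gap, and from $l_{j+1}\le2l_j$ otherwise. By induction, $l_j\le4n^{1-2^{-j}}$. So at least $\Lambda(n)-O(1)$ elements of $L$ are smaller than $n/2$.

If there are no isolated sizes, one of any two successive differences in the list is at most $1$. Then $l_{j+2}\le3\sqrt{l_jn}$, and so $l_{2j}\le9n^{1-2^{-j}}$. In this case at least $2\Lambda(n)-O(1)$ elements are smaller than $n/2$.

The quantity $(a+b)^2-4an$ does not change when $(a,b)$ is replaced by $(n-b,n-a)$. The same bounds therefore hold for the elements larger than $n/2$.
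\end{proof}

\subsection{Lower bounds for positive extensions}
The games of Lemma~\ref{lem:necessary} are in general not positive, so we need a different construction. We start with positive games whose cores have no common point. We then make them agree on $\K_L$ by small changes of their dividends.

For $f\colon2^N\to\R$, let
\[
\|f\|\coloneqq\sum_{T\subseteq N}|d_f(T)|.
\]
Products and powers of functions are taken pointwise. Since $u_Su_T=u_{S\cup T}$, we have $\|fg\|\le\|f\|\,\|g\|$. For $B\subsetneq N$, define
\[
\mu(X)\coloneqq\frac{|X|}{n},\qquad t_B(X)\coloneqq\frac{|X\setminus B|}{|N\setminus B|}.
\]
These functions and their positive integer powers are positive games of norm $1$.

We say that an integer $r$ \emph{splits} $L$ if $16^{|L|}\le r\le n$ and every $l\in L$ is either \emph{high}, meaning $l/n\ge1-r^{-13}$, or \emph{low}, meaning $l/n\le1-8/r$. Since $|L|\ge2$, such an $r$ is at least $256$.

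\begin{lemma}\label{lem:correction}
Let $r$ split $L$, let $p\coloneqq r^2$, and let $B\subseteq N$ satisfy $|B|\le2n/r$. Then there is a function $e_B$ that agrees with $t_B^p-\mu^p$ on $\K_L$ and satisfies $\|e_B\|\le2r^{-3}$.
\end{lemma}
\begin{proof}
Write $k\coloneqq|L|$, $\beta\coloneqq|B|/n$, $t\coloneqq t_B$, $f\coloneqq t^p-\mu^p$ and $q\coloneqq r^{12}$.

\emph{Step 1: multiplication by $\mu^q$ makes $f$ small.} This is a binomial smoothing estimate of the kind familiar from zero--two laws for Markov operators~\cite{Ornstein1970}. Draw players $i_0,\dots,i_q$ independently and uniformly, and let $T\coloneqq\{i_0,\dots,i_q\}$. Then
\[
\mu^{q+1}=\E[u_T],\qquad\mu^qt=\frac{\E[\mathbf 1_{i_0\notin B}\,u_T]}{1-\beta}=\E[\xi\,u_T],\qquad\text{where }\xi\coloneqq\frac{|\{j\mid i_j\notin B\}|}{(q+1)(1-\beta)}.
\]
The last equality holds by the symmetry of the draws. The variable $\xi$ has mean $1$ and variance $\beta/((1-\beta)(q+1))\le1/q$. Thus $\|\mu^q(t-\mu)\|\le\E|\xi-1|\le r^{-6}$. Since $f=(t-\mu)\sum_{j=0}^{p-1}t^j\mu^{p-1-j}$, we get
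\[
\|\mu^qf\|\le p\,r^{-6}=r^{-4}.
\]

\emph{Step 2: the high sizes.} Define
\[
H\coloneqq\prod_{l\in L\text{ high}}\bigl(1-(n/l)^q\mu^q\bigr).
\]
This function vanishes on all coalitions of high size. For a high $l$, Bernoulli's inequality gives $(l/n)^q\ge1-1/r\ge\frac12$. Hence $\|H\|\le3^k$. Expanding the product also shows that $1-H=\mu^qG$ for a function $G$ with $\|G\|\le3^k\le r$. By Step~1,
\begin{equation}\label{eq:high}
\|(1-H)f\|\le r^{-3}.
\end{equation}

\emph{Step 3: the low sizes.} Let $\lambda_1,\dots,\lambda_s$ be the numbers $l/n$ for low $l\in L$, so that $1\le s\le k\le p$. Newton's interpolation formula states that, for distinct $z_1,\dots,z_s$ and $z\in\{z_1,\dots,z_s\}$,
\begin{equation}\label{eq:newton}
z^p=\sum_{j=0}^{s-1}h_{p-j}(z_1,\dots,z_{j+1})\prod_{i=1}^{j}(z-z_i).
\end{equation}
Here $h_{p-j}(z_1,\dots,z_{j+1})$ is the sum of all $\binom pj$ monomials of degree $p-j$ in its arguments.

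Let $g(X)\coloneqq|X\cap B|/n$, and substitute the functions
\[
z=\mu-g=(1-\beta)t,\qquad z_i=\lambda_i-g.
\]
Then~\eqref{eq:newton} holds at every coalition of low size. We have $\|z-z_i\|=\|\mu-\lambda_i\|\le2$ and $\|z_i\|\le\lambda_i+\beta\le1-6/r$. On these coalitions, $t^p$ therefore agrees with a function of norm at most
\[
\Bigl(1-\frac2r\Bigr)^{-p}\sum_{j=0}^{s-1}\binom pj2^j\Bigl(1-\frac6r\Bigr)^{p-j}\le(4p)^k\Bigl(1-\frac4r\Bigr)^p\le(4p)^ke^{-4r}.
\]
We used $1-6/r\ge\frac12$ and $1-6/r\le(1-2/r)(1-4/r)$. The same bound holds for $\mu^p$, by taking $B=\emptyset$. So $f$ agrees on the coalitions of low size with a function $f'$ such that $\|f'\|\le2(4p)^ke^{-4r}$. Consequently,
\begin{equation}\label{eq:low}
\|Hf'\|\le2(12r^2)^ke^{-4r}\le r^{3k}e^{-4r}\le r^{-3}.
\end{equation}
The last inequality holds because $2\le k\le\log_{16}r$ gives $(3k+3)\ln r\le2(\ln r)^2\le4r$.

Put $e_B\coloneqq(1-H)f+Hf'$. On coalitions of high size we have $H=0$, and on coalitions of low size we have $f'=f$. So $e_B=f$ on $\K_L$. The bound on its norm follows from~\eqref{eq:high} and~\eqref{eq:low}.
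\end{proof}

\begin{lemma}\label{lem:split}
If $r$ splits $L$ and $0\le\eps\le1/(2r)$, then $L$ is not $\eps$-sufficient for $P^n$.
\end{lemma}
\begin{proof}
Partition $N$ into $B_1,\dots,B_r$ of sizes at most $\lceil n/r\rceil\le2n/r$. Let $p=r^2$, and let $e_j\coloneqq e_{B_j}$ be given by Lemma~\ref{lem:correction}. Since $\emptyset\in\K_L$, we have $e_j(\emptyset)=0$. Define the games
\[
w_0\coloneqq\sum_{j=1}^r\sum_{T\ne\emptyset}|d_{e_j}(T)|\,u_T,\qquad w_j\coloneqq t_{B_j}^p+(w_0-e_j)\qquad(j=1,\dots,r).
\]
Both $t_{B_j}^p$ and $w_0-e_j$ are positive. Hence $w_j\in P^n$ and $w_j(N\setminus B_j)\ge1$. On $\K_L$, each of $w_1,\dots,w_r$ agrees with $\mu^p+w_0$. They thus extend the same incomplete game, whose grand coalition has value
\[
c=1+w_0(N)\le1+2r^{-2}.
\]
Suppose that $x\in\Core_\eps(w_j)$ for $j=1,\dots,r$. Summing the inequalities $x(N\setminus B_j)\ge1-\eps c$ gives $(r-1)c\ge r(1-\eps c)$. Therefore
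\[
\eps\ge\frac1c-1+\frac1r\ge\frac1r-\frac2{r^2}>\frac1{2r},
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:positive-lower}
For $0\le\eps\le\frac12$, we have $\kappa_\eps(P^n)\ge\frac14\Lambda(M)-1$.
\end{theorem}
\begin{proof}
Let $L$ be $\eps$-sufficient for $P^n$ and let $k\coloneqq|L|$. Put $r_0\coloneqq16^k$ and $r_{j+1}\coloneqq r_j^{14}$. The open intervals $(r_j^{-13},8/r_j)$, $j=0,\dots,k$, are pairwise disjoint because $8/r_{j+1}\le r_j^{-13}$. One of them, say the one with index $j$, contains none of the $k$ numbers $1-l/n$ with $l\in L$.

If $M\ge2r_k$, then $r_j$ splits $L$ and $\eps\le1/(2r_j)$, contrary to Lemma~\ref{lem:split}. So $M<2r_k$. Using $k(7/8)^k\le3$, we get
\[
\log_2M<1+4k\cdot14^k\le16^{k+1}.
\]
Thus $\Lambda(M)<4(k+1)$.
\end{proof}

\subsection{Superadditive extensions}
Without convexity, no size can be omitted, even if the core is known to be nonempty.

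\begin{theorem}\label{thm:superadditive}
We have $\kappa_0(S^n_*)=n+1$, and $\kappa_\eps(S^n_*)\ge M/6$ for $0\le\eps\le\frac12$.
\end{theorem}
\begin{proof}
The size set $\{0,\dots,n\}$ is sufficient by the definition of $S^n_*$. Let $L$ be $\eps$-sufficient and let $s\in\{0,\dots,n\}\setminus L$. Let $b$ be the least element of $L$ above $s$, and put $q\coloneqq b-s$. For $|S|=s$, define
\[
w_S(X)\coloneqq
\begin{cases}
|X|-q&\text{if }|X|\ge b,\\
s&\text{if }|X|<b\text{ and }S\subseteq X,\\
0&\text{otherwise.}
\end{cases}
\]
This game is nondecreasing and satisfies $0\le w_S(X)\le|X|$. For superadditivity, it is thus enough to consider disjoint $X,Y$ that both have positive value. They cannot both contain $S$, so we may assume that $|Y|\ge b$. Then
\[
w_S(X)+w_S(Y)\le|X|+|Y|-q=w_S(X\cup Y).
\]
The core contains the incidence vector of any set of $n-q$ players that includes $S$. Hence $w_S\in S^n_*$.

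Every known size is smaller than $s$ or at least $b$, so the games $w_S$ agree on $\K_L$. A common element $x$ of their $\eps$-cores satisfies $x(N)=n-q$ and $x(S)\ge s-\eps(n-q)$ for all $S$ of size $s$. Averaging over $S$ gives
\[
sq\le\eps n(n-q)\le\eps n^2.
\]
For $\eps=0$ this is impossible, so $L=\{0,\dots,n\}$. In general, it shows that every size $s\ge n/2$ lies at most $2\eps n$ below an element of $L$. Therefore $|L|(1+2\eps n)\ge n/2$. Since $1/n+2\eps\le3/M$, we obtain $|L|\ge M/6$.
\end{proof}

\section{Conclusion}\label{sec5}
For every class between the positive and the convex games, the number of coalition sizes needed to guarantee a nonempty strong core has order $\log\log n$. For nonnegative games in these classes and a fixed tolerance $\eps>0$, the number is bounded independently of $n$.

We did not determine the leading constants. For the strong core of convex games, the coefficient of $\log_2\log_2n$ lies between $2$ and $4$. By Theorem~\ref{thm:convex-lower}, any improvement of the upper constant has to use isolated sizes. For positive games, the coefficient lies between $\frac14$ and $4$. The lower bound for positive games counts only sizes close to $n$, whereas the bound for convex games counts sizes at both ends. It would be interesting to know whether positivity lowers the constant.

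Our results concern information and do not give an efficient algorithm. The families $\K_L$ that we use contain exponentially many coalitions, and the common core element is obtained from Helly's theorem. Finding an explicit rule that reads only $O(\log\log n)$ sizes and selects a core element of every convex game remains open. As noted in Section~\ref{sec4}, such a rule cannot be linear.

\end{document}
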